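\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{\Large Sharp Metastability Bounds from the Depth of a Density Valley}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much metastability is forced by a split in the \emph{density cluster tree} when nothing else is known about the data. For an arbitrary finite measure on $\R^d$, $d\ge2$, we compare the Gaussian kernel random walk with the Parzen estimate of the same bandwidth. Two points that lie $R\ge C^d$ times higher than their merge height stay apart in \emph{diffusion distance} for a time of order $R^{4/(d+2)}$. If $k+1$ points are pairwise separated in this way, the $k$th nontrivial eigenvalue is at least $\exp(-CdR^{-4/(d+2)})$. The time bound and the first eigenvalue bound are optimal up to absolute constants, simultaneously in $R$ and $d$. The depth beyond which a split must leave some trace in the spectrum is $(2/\sqrt3)^d$, up to a polynomial factor.
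\end{abstract}

\section{Introduction}

Density clustering separates two regions when every path between them descends into a valley \cite{Har81,EBW15}. Diffusion methods separate them when a random walk is slow to pass from one to the other \cite{CL06}. Both can be built from one function. Given a data measure $\mu$ on $\R^d$ and a Gaussian kernel $K_\sigma$, the function $q(x)=\int K_\sigma(x,y)\,d\mu(y)$ is the Parzen density estimate up to a constant. It is also the degree that normalizes the walk.

Hashemian \cite{Has26} studies when the two resulting hierarchies agree, and proposes to deduce small leakage out of a cluster from the depth of its valley together with reach and volume conditions. This suggests a more basic question. What does the depth of a valley imply \emph{by itself}? The cluster tree records heights and forgets shapes. So this asks what the tree alone knows about the diffusion.

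We measure depth by a ratio. If $m_q(x,y)$ is the merge height of $x$ and $y$ in the cluster tree of $q$, put
\[
R(x,y)=\frac{\min\{q(x),q(y)\}}{m_q(x,y)}.
\]
For smooth data the stationary density of the walk is close to a multiple of $q^2$, and the Arrhenius law predicts a crossing time of about $R^2$. We show that, over all data with a valley of depth $R\ge C^d$, the worst case is
\begin{equation}\label{eq:answer}
\text{separation time}\asymp R^{4/(d+2)},
\qquad
\log(1/\beta_1)\asymp d\,R^{-4/(d+2)}.
\end{equation}
Here $\beta_1$ is the first nontrivial eigenvalue, and all constants are absolute. In particular, the depth needed to guarantee $\beta_1\ge1/2$ is $d^{d/4}e^{O(d)}$.

The closest earlier results fix a landscape $\phi$ and let $h\to0$ in the density $e^{-\phi/h}$ \cite{HKS89,BGK05}. For our walk with a ball of radius $h$ in place of the Gaussian, Bony, H\'erau and Michel \cite{BHM15} prove $1-\beta_k\sim c_k(\phi)\,hR_k^{-2}$ for generic confining Morse functions, where $R_k$ is the depth of the $k$th valley. Le Peutrec, Nier and Viterbo \cite{LNV20} relate such exponents to bar codes without the Morse assumption. For a lattice basin, Ramachandran and Krishnamachari \cite{RK26} find a dimension-dependent prefactor. These estimates are not uniform in the landscape, and \eqref{eq:answer} shows that uniformity changes the exponent itself. Nonasymptotic results in clustering take other quantities as input, such as overlap or leakage parameters \cite{SWY15,MM19,GHH21} or surface integrals over a cut \cite{CMWW20}. We know of no earlier bound that uses merge heights only.

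We use no result of \cite{Has26}. The leakage bound proposed there is exponentially small in $\sigma^{-2}$ on a whole component, and it cannot hold in that form. At a regular boundary point of a superlevel set of a smooth density, the probability of leaving in one step tends to $1/2$ as $\sigma\to0$. Our bounds therefore depend on the height of the starting point.

There are three results. The first is an escape inequality for every measure and every bandwidth, with a companion bound for all eigenvalues (Theorems~\ref{thm:escape} and~\ref{thm:spectrum}). The second is a matching construction (Theorem~\ref{thm:sharp}), in which two clusters interlace like arteries and veins. The third finds the depth below which a cluster can be invisible to the whole spectrum (Theorem~\ref{thm:invisible}).

Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:leak} bounds the flux through a valley, and Section~\ref{sec:meta} turns this into metastability. Section~\ref{sec:sharp} builds the extremal measures, and Section~\ref{sec:invisible} treats invisible clusters. Open questions are collected at the end.

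\section{Preliminaries and notation}\label{sec:prelim}

Throughout, $d\ge2$ and $\mu$ is a nonzero finite Borel measure on $\R^d$. It may be a population law or an empirical measure. Our statements are unchanged if we rescale space or multiply $\mu$ by a constant. We therefore fix
\[
K(x,y)=e^{-|x-y|^2/2}
\]
and do not normalize $\mu$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. None of them depends on $d$.

\subsection{Diffusion operator and diffusion distance}

Set
\[
q(x)=\int K(x,y)\,d\mu(y),\qquad
p(x,dy)=\frac{K(x,y)}{q(x)}\,\mu(dy),\qquad
Pg(x)=\int g(y)\,p(x,dy).
\]
The chain $(X_t)$ with kernel $p$ can start anywhere in $\R^d$. It is reversible for $\nu=q\mu$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$, and $\pi_q$ for $\nu$ normalized to mass one. For integers $t\ge1$, the diffusion distance \cite{CL06} is
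\[
d_t(x,y)=\Big\|\frac{dp^{(t)}(x,\cdot)}{d\pi_q}-\frac{dp^{(t)}(y,\cdot)}{d\pi_q}\Big\|_{L^2(\pi_q)}.
\]

The form $[\xi,\xi']=\iint K\,d\xi\,d\xi'$ on finite signed measures is translation invariant and positive semidefinite, so it satisfies Cauchy--Schwarz. For functions we abbreviate $[g,h]=[g\mu,h\mu]=\int g\,Ph\,d\nu$. Pairing $g\mu$ with $\delta_x$ gives the first inequality in
\begin{equation}\label{eq:point}
\Big(\int K(x,y)g(y)\,d\mu(y)\Big)^2\le[g,g]\le\|g\|^2.
\end{equation}
Define
\[
\beta_k=\sup_{\dim E=k+1}\ \inf_{g\in E\setminus\{0\}}\frac{[g,g]}{\|g\|^2},
\]
with $\beta_k=0$ if $L^2(\nu)$ has no such subspace. When $\mu$ has compact support, $1=\beta_0\ge\beta_1\ge\cdots\ge0$ are the eigenvalues of $P$, and Mercer's theorem gives
\begin{equation}\label{eq:trace}
\sum_{k\ge0}\beta_k=\int\frac{d\mu}{q}.
\end{equation}

\subsection{Merge heights and valley depth}

A \emph{cluster at level} $\lambda>0$ is a connected component $U$ of $\{q\ge\lambda\}$. It is compact, since $q$ vanishes at infinity. If $x\in U$ and $y\notin U$, the segment $\overline{xy}$ meets the closed set $V_\lambda=\{q\le\lambda\}$. The merge height $m_q(x,y)$ is the supremum of the levels at which $x$ and $y$ share a cluster.

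\begin{definition}[Valley depth]
For $x,y\in\R^d$ and $k\ge1$, let
\[
R(x,y)=\frac{\min\{q(x),q(y)\}}{m_q(x,y)},\qquad
R_k=\sup_{x_0,\dots,x_k}\ \min_{i\ne j}R(x_i,x_j).
\]
\end{definition}

These numbers are at least one, and they can be read off from the cluster tree with its heights.

\subsection{Gaussian and spherical estimates}

The definition of $q$ gives
\begin{equation}\label{eq:ball}
\mu(B(z,r))\le e^{r^2/2}q(z).
\end{equation}
Let $Q$ range over the closed unit cubes of the integer grid. By \eqref{eq:ball}, $\int_Q d\mu/q\le e^{d/2}$. The sum below factors over coordinates, so for $0<\eps\le1$,
\begin{equation}\label{eq:cubes}
\sum_Q\sup_{x\in Q}e^{-\eps|x|^2}\le(C/\eps)^{d/2},
\qquad
\int e^{-\eps|x|^2}\,\frac{d\mu(x)}{q(x)}\le(C/\eps)^{d/2}.
\end{equation}

Let $\Theta_n$ be one coordinate of a uniform unit vector in $\R^n$, and let $F_n(u)=\E e^{u\Theta_n}$. For $n\ge2$ the density of $\Theta_n$ is $c_n(1-v^2)^{(n-3)/2}$ with $c_n\asymp\sqrt n$. Integrating $v$ times this density gives
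\begin{equation}\label{eq:cap}
\Prob(\Theta_d\ge v)\ge c\,d^{-1/2}(1-v^2)^{d/2},\qquad 0\le v\le1.
\end{equation}

\section{Leakage through a valley}\label{sec:leak}

A step of the walk can be arbitrarily long, because a distant atom can be arbitrarily heavy. The walk can therefore jump over a valley without landing in it. This section bounds such jumps with no assumption on the shape of the valley.

\subsection{One-step bound}

Mass that lies behind a valley point contributes to $q$ at that point, so there cannot be much of it. This is in the spirit of Stone's cone argument \cite{Sto77}. To get the right exponential constant, we use positive definite functions on the sphere \cite{Sch42} in place of a covering by cones.

\begin{lemma}[One-step leakage]\label{lem:one}
There is $A_d\ge1$ with $A_d\le Cd^{5/2}(4/3)^{d/2}$ such that the following holds. If $S\subset V_\lambda$ is closed and $\operatorname{dist}(x,S)\ge r\ge0$, then
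\[
\int_{\{y:\ \overline{xy}\cap S\ne\emptyset\}}K(x,y)\,d\mu(y)\le\lambda\min\{A_d,\ C^de^{-r^2/4}\}.
\]
\end{lemma}

\begin{proof}
Take $x=0$. If $0\in S$, the integral is $q(0)\le\lambda$. Otherwise, for $y$ in the domain of integration, write $\hat y=y/|y|$ and let $z(y)$ be the point of $\overline{0y}\cap S$ nearest to $0$. For $j=0,1,\dots$, let $\eta_j$ be the restriction of $K(0,y)\mu(dy)$ to the class $\{j\le|z(y)|^2<j+1\}$, and let $M_j$ be its mass. If $y,y'$ are in this class and $v=\hat y\cdot\hat y'\ge0$, then
\[
\frac{K(z(y),y')}{K(0,y')}=e^{|z(y)||y'|v-|z(y)|^2/2}\ge e^{jv-(j+1)/2}.
\]

Put $\psi_0(v)=(v+v^2)/2$ and $\psi_j(v)=e^{jv}-1$ for $j\ge1$. Then $\psi_j(v)\le e^{jv}\one_{v\ge0}$ on $[-1,1]$. The Taylor coefficients of $\psi_j$ are nonnegative, so the kernel $\psi_j(\hat y\cdot\hat y')$ defines a convex, rotation invariant quadratic form on measures. Averaging a measure over rotations can only decrease this form. Hence
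\[
\lambda M_j\ge\int q(z(y))\,d\eta_j(y)
\ge e^{-(j+1)/2}\iint\psi_j(\hat y\cdot\hat y')\,d\eta_j\,d\eta_j
\ge e^{-(j+1)/2}M_j^2\,\E\psi_j(\Theta_d).
\]
Since $F_d(j)\ge1+j^2/(2d)$ and $\E\psi_0(\Theta_d)=1/(2d)$, we have $\E\psi_j(\Theta_d)\ge F_d(j)/(2d+1)$ for every $j$. Now use $F_d(j)\ge e^{jv}\Prob(\Theta_d\ge v)$ and \eqref{eq:cap}, with $v=1/2$ and $v=3/4$. This gives
\[
M_j\le Cd^{3/2}\lambda\min\{(4/3)^{d/2},\ (16/7)^{d/2}e^{-j/4}\}.
\]
Summing the first bound over $j\le4d$ and the second over $j>4d$ gives $A_d$. Summing the second over $j>r^2-1$ gives the other estimate.
\end{proof}

In particular, $p(x,U^c)\le A_d\lambda/q(x)$ for every point $x$ of a cluster $U$ at level $\lambda$. A deep cluster must then contain data near its peak.

\begin{corollary}[Mass near a peak]\label{cor:peak}
Let $a$ maximize $q$ on a cluster $U$ at level $\lambda$. If $q(a)\ge4A_d\lambda$, then $p(a,U\cap B(a,2\sqrt d))\ge1/2$.
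\end{corollary}

\begin{proof}
The point $a$ is interior to $U$, so $\Delta q(a)\le0$. This says that $\int|y-a|^2p(a,dy)\le d$. Markov's inequality bounds the mass outside the ball by $1/4$, and Lemma~\ref{lem:one} bounds the mass outside $U$ by $1/4$.
\end{proof}

\subsection{Flux bound}

For a cluster $U$ at level $\lambda$, define the exit flux $J(dx)=\one_U(x)\,p(x,U^c)\,\nu(dx)$. We charge each exit to a valley point on its segment. Each unit cube of the valley receives a charge of order $\lambda^2$.

\begin{lemma}[Flux decomposition]\label{lem:flux}
For $0<\eps\le1$ there are nonnegative measures with $J=J'+J''$ and
\[
\int e^{-\eps|x|^2}dJ'\le(C/\eps)^{d/2}\lambda^2,
\qquad
J''\le C^d\lambda\eps\,\mu|_U.
\]
\end{lemma}

\begin{proof}
We first show that for each unit cube $Q$,
\begin{equation}\label{eq:cubeflux}
\iint\one\{\overline{xy}\cap V_\lambda\cap Q\ne\emptyset\}\,K(x,y)\,d\mu(x)\,d\mu(y)\le C^d\lambda^2.
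\end{equation}
Fix $z\in V_\lambda\cap Q$, if there is one. Pairs with an endpoint in $B(z,2\sqrt d)$ contribute at most $2e^{2d}A_d\lambda^2$, by \eqref{eq:ball} and Lemma~\ref{lem:one}. For any other pair, the point $z'$ of $\overline{xy}$ nearest to $z$ satisfies $|z'-z|^2\le d$, and is interior to the segment. Thus
\[
(x-z)\cdot(y-z)=|z'-z|^2-|x-z'|\,|y-z'|\le d-3d<0.
\]
It follows that $K(x,y)\le K(x,z)K(z,y)$. These pairs contribute at most $q(z)^2\le\lambda^2$, which proves \eqref{eq:cubeflux}.

The measure $J$ is the first marginal of $K\,d\mu\,d\mu$ on $U\times U^c$. Let $J'$ come from the pairs for which some $z\in\overline{xy}\cap V_\lambda$ has $\eps|z-x|^2\le1$. For these, $e^{-\eps|x|^2}\le e^{1-\eps|z|^2/2}$. Summing \eqref{eq:cubeflux} with \eqref{eq:cubes} gives the first bound. For the remaining pairs, $\overline{xy}$ meets $\{z\in V_\lambda:\eps|z-x|^2\ge1\}$. Lemma~\ref{lem:one} gives $J''\le C^d\lambda e^{-1/(4\eps)}\mu|_U$, and $e^{-1/(4\eps)}\le4\eps$.
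\end{proof}

This explains the exponent in \eqref{eq:answer}. A walk that spreads diffusively for $t$ steps meets about $t^{d/2}$ cubes, so the available flux is $t^{1+d/2}\lambda^2$. To empty a peak $a$, this must match its stationary mass, which is about $q(a)^2$.

\section{Depth implies metastability}\label{sec:meta}

We now make this count rigorous. The drift of the walk is unbounded, so diffusive spreading is not automatic. We obtain it in a weighted $L^2$ sense from two identities for the Gaussian kernel, one for translations and one for dilations.

\subsection{Escape and separation}

The first identity lets us run Davies' method of exponential weights \cite{Dav87} with no loss, whatever $\mu$ is.

\begin{lemma}[Weighted energy]\label{lem:energy}
Let $g\in L^2(\nu)$ vanish outside a cluster $U$, and let $e_\theta(x)=e^{\theta\cdot x}$ for $\theta\in\R^d$. Then
\[
e^{-|\theta|^2}\|e_\theta\one_UPg\|^2\le\|e_\theta g\|^2-\int(e_\theta g)^2\,dJ.
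\]
\end{lemma}

\begin{proof}
We have $K(x,y)e^{\theta\cdot(x-y)}=e^{|\theta|^2/2}K(x-\theta,y)$. Put $\tilde g=e_\theta g$. For $h$ vanishing outside $U$, Cauchy--Schwarz and translation invariance give
\[
\int h\,e_\theta Pg\,d\nu
=e^{|\theta|^2/2}\iint K(x-\theta,y)h(x)\tilde g(y)\,d\mu\,d\mu
\le e^{|\theta|^2/2}\|h\|\,[\tilde g,\tilde g]^{1/2}.
\]
Take $h=e_\theta\one_UPg$, and note that
\[
[\tilde g,\tilde g]\le\iint_{U\times U}K(x,y)\tilde g(x)^2\,d\mu\,d\mu=\|\tilde g\|^2-\int\tilde g^2\,dJ.\qedhere
\]
\end{proof}

\begin{theorem}[Escape from a cluster]\label{thm:escape}
Let $U$ be a cluster at level $\lambda$, and let $\tau_U$ be the first time the chain is outside $U$. For all $x\in U$ and $t\ge1$,
\[
\Prob_x(\tau_U\le t)\le(Ct)^{(d+2)/4}\,\frac{\lambda}{q(x)}.
\]
\end{theorem}

\begin{proof}
Take $x=0$. Lemma~\ref{lem:one} gives $\Prob_0(\tau_U=1)\le A_d\lambda/q(0)$. Let $u_s$ be the density with respect to $\nu$ of the law of $X_s$ on $\{\tau_U>s\}$. By reversibility,
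\[
u_1(y)=\one_U(y)\frac{K(0,y)}{q(0)q(y)},\qquad
u_{s+1}=\one_UPu_s,\qquad
\Prob_0(\tau_U=s+1)=\int u_s\,dJ.
\]
Put $E_s=\|e_\theta u_s\|^2$ and $B_s=\int(e_\theta u_s)^2dJ$. Lemma~\ref{lem:energy} says that $B_s\le E_s-e^{-|\theta|^2}E_{s+1}$. Multiplying by $e^{-(s-1)|\theta|^2}$ and telescoping gives
\[
e^{-t|\theta|^2}\Big(\sum_{s\le t}B_s+\max_{s\le t}E_s\Big)\le2E_1.
\]

Average over a centered Gaussian $\theta$ with covariance $I/(4t)$, and put $\eps=1/(3t)$. We have
\[
\E e^{2\theta\cdot y-t|\theta|^2}=(2/3)^{d/2}e^{\eps|y|^2},
\qquad
\E e^{2\theta\cdot y}\le e^{|y|^2/2}.
\]
By \eqref{eq:cubes}, $\E E_1\le q(0)^{-2}\int e^{-|y|^2/2}d\mu/q\le C^dq(0)^{-2}$. Therefore
\[
\sum_{s\le t}\int u_s^2e^{\eps|y|^2}dJ+\max_{s\le t}\int u_s^2e^{\eps|y|^2}d\nu\le\frac{C^d}{q(0)^2}.
\]

Split $J$ by Lemma~\ref{lem:flux}. Cauchy--Schwarz and \eqref{eq:cubes} give
\begin{align*}
\sum_{s\le t}\int u_s\,dJ'
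&\le\frac{C^d}{q(0)}\Big(t\int e^{-\eps|y|^2}dJ'\Big)^{1/2}
\le C^dt^{(d+2)/4}\frac{\lambda}{q(0)},\\
\sum_{s\le t}\int u_s\,dJ''
&\le C^d\lambda\max_{s\le t}\int u_s\,d\mu
\le\frac{C^d\lambda}{q(0)}\Big(\int e^{-\eps|y|^2}\frac{d\mu}{q}\Big)^{1/2}
\le C^dt^{d/4}\frac{\lambda}{q(0)}.
\end{align*}
Adding the three contributions proves the theorem.
\end{proof}

\begin{corollary}[Separation from merge heights]\label{cor:sep}
For all $x,y\in\R^d$ and $t\ge1$,
\[
d_t(x,y)\ge2-\frac{(Ct)^{(d+2)/4}}{R(x,y)}.
\]
In particular, $d_t(x,y)\ge1$ whenever $t\le cR(x,y)^{4/(d+2)}$.
\end{corollary}

\begin{proof}
We may assume $R(x,y)>1$. For $\lambda$ slightly above $m_q(x,y)$, the points lie in distinct clusters $U$ and $U'$. The $L^2(\pi_q)$ norm dominates the $L^1(\pi_q)$ norm, so
\[
d_t(x,y)\ge2\big(p^{(t)}(x,U)-p^{(t)}(y,U)\big)\ge2-2\Prob_x(\tau_U\le t)-2\Prob_y(\tau_{U'}\le t).
\]
Apply Theorem~\ref{thm:escape} and let $\lambda\downarrow m_q(x,y)$.
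\end{proof}

This has a direct meaning for the diffusion hierarchy. Run single linkage with $d_t$ on any set of points where $q\ge R\lambda$. If $t\le cR^{4/(d+2)}$, then no merge below height $1$ joins two different clusters at level $\lambda$.

\subsection{Eigenvalue bound}

For eigenvalues we use the indicator of a cluster times a wide Gaussian as a test function. We choose its width at a scale where the mass grows regularly. The dilation identity then bounds the cost of the cutoff with the correct dependence on $d$.

\begin{theorem}[Deep valleys force large eigenvalues]\label{thm:spectrum}
There is an absolute constant $C$ such that, for every $k\ge1$,
\[
R_k\ge C^d\quad\Longrightarrow\quad\beta_k\ge\exp\big(-C\,d\,R_k^{-4/(d+2)}\big).
\]
\end{theorem}

\begin{proof}
Put $R=R_k/2$ and $\eps_0=C_1R^{-4/(d+2)}$, where the absolute constant $C_1$ is fixed in Step 3. By the hypothesis we may assume $R\ge4A_d$ and $\eps_0\le1/2$. Choose $x_0,\dots,x_k$ with pairwise depths greater than $R$, and let $U_i$ be the cluster of $x_i$ at level $q(x_i)/R$. These clusters are disjoint, since $U_i\cap U_j\ne\emptyset$ would give $R(x_i,x_j)\le R$.

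\emph{Step 1. Choice of scale.}
Fix one of them, say $U$ at level $\lambda$, and put the origin at a maximum of $q$ on $U$. Define
\[
h_\eps(x)=\one_U(x)e^{-\eps|x|^2/2},\qquad N(\eps)=[h_\eps,h_\eps].
\]
By \eqref{eq:point} and Corollary~\ref{cor:peak}, $N(\eps_0)\ge C^{-d}q(0)^2\ge C^{-d}R^2\lambda^2$. The function $N$ is bounded and continuous, so $\eps^{(d+2)/2}N(\eps)$ attains its maximum on $(0,\eps_0]$. Fix a maximizer $\eps$, and write $h=h_\eps$, $N=N(\eps)$ and $s=1+\eps$. Comparison with $\eps/s$ and with $\eps_0$ gives
\begin{equation}\label{eq:scale}
N(\eps/s)\le s^{(d+2)/2}N,
\qquad
\lambda^2\eps^{-d/2}\le C^dC_1^{-(d+2)/2}\eps N.
\end{equation}
We have $\|h\|^2=M+\Phi$, where
\[
M=\iint_{U\times U}K(x,y)h(x)^2\,d\mu\,d\mu,\qquad\Phi=\int h^2\,dJ.
\]

\emph{Step 2. Cost of the cutoff.}
Expanding the exponents shows that for $x,y\in U$,
\[
K(x,y)h_\eps(x)^2=K(\sqrt s\,x,\,y/\sqrt s)\,h_\eps(x)\,h_{\eps/s}(y).
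\]
Apply Cauchy--Schwarz to the two dilated measures. This gives
\[
M^2\le\iint K(x,y)^sh_\eps(x)h_\eps(y)\,d\mu\,d\mu\cdot\iint K(x,y)^{1/s}h_{\eps/s}(x)h_{\eps/s}(y)\,d\mu\,d\mu.
\]
The first factor is at most $N$. The kernel $s^{d/2}K-K^{1/s}$ has a nonnegative Fourier transform, so the second is at most $s^{d/2}N(\eps/s)$. By \eqref{eq:scale},
\[
M\le(1+\eps)^{(d+1)/2}N\le2^dN.
\]

\emph{Step 3. Cost of the valley.}
By Cauchy--Schwarz and \eqref{eq:cubes}, $\int h^2d\mu\le(C/\eps)^{d/4}\|h\|$. Lemma~\ref{lem:flux} therefore gives
\[
\Phi\le Y+\eps\sqrt{Y(2^dN+\Phi)},\qquad Y=C^d\lambda^2\eps^{-d/2}.
\]
By \eqref{eq:scale}, a large absolute $C_1$ ensures $Y\le2^{-d-4}\eps N$. Then $\Phi\le\eps N/16+\eps(N+\Phi)/4$, and so $\Phi\le\eps N$. Consequently
\begin{equation}\label{eq:test}
\frac{[h,h]-\Phi}{\|h\|^2}\ge\frac{1-\eps}{(1+\eps)^{(d+1)/2}+\eps}\ge e^{-Cd\eps_0}.
\end{equation}

\emph{Step 4. Several clusters.}
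Let $h^i$ and $\Phi_i$ be the objects built for $U_i$, and let $g=\sum_i\alpha_ih^i$. Use $g(x)g(y)\ge-\frac12(g(x)^2+g(y)^2)$ on $U_i\times U_j$ for $i\ne j$. With \eqref{eq:test}, this gives
\[
[g,g]\ge\sum_i\alpha_i^2\big([h^i,h^i]-\Phi_i\big)\ge e^{-Cd\eps_0}\|g\|^2.
\]
The $h^i$ are nonzero in $L^2(\nu)$ and have disjoint supports. Hence $\beta_k\ge e^{-Cd\eps_0}$.
\end{proof}

The constant does not depend on $k$, and the clusters may sit at very different heights in the tree.

\begin{remark}[The tree of the underlying density]
Suppose $\mu$ has a density $f$, and $\log f$ is $\sqrt d$-Lipschitz in our units. Then $q(x)$ is a fixed multiple of $\E f(x+\xi)$ with $\xi$ standard Gaussian, and $C^{-d}\le\E f(x+\xi)/f(x)\le C^d$. Depths in the trees of $f$ and $q$ thus agree up to a factor $C^d$. So Corollary~\ref{cor:sep} and Theorem~\ref{thm:spectrum} also hold for the tree of $f$. In the original units, this covers every density with Lipschitz logarithm at all small bandwidths.
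\end{remark}

\section{Extremal geometry}\label{sec:sharp}

To match these bounds, the valley has to fill space, and the walk has to reach all of it quickly. We build such a valley in the plane and rotate it about an axis.

\subsection{Measures of revolution}

For $z=(x,\rho)$ with $\rho\ge0$, let $\omega_z$ be the uniform probability measure on $\Sigma_z=\{x\}\times\rho S^{d-2}\subset\R^d$. Put $G(u)=e^{-u}F_{d-1}(u)$. At every point of $\Sigma_z$, the integral of $K$ against $\omega_{z'}$ equals $e^{-|z-z'|^2/2}G(\rho\rho')$. Given a finite set $Z$ in the half-plane and weights $w>0$, define
\[
\mu=\sum_{z\in Z}\frac{w(z)}{\sqrt{G(\rho^2)}}\,\omega_z,
\qquad
\kappa(z,z')=\frac{e^{-|z-z'|^2/2}\,G(\rho\rho')}{\sqrt{G(\rho^2)G(\rho'^2)}},
\qquad
W(z,z')=w(z)w(z')\kappa(z,z').
\]
Then $\nu(\Sigma_z)$ equals $D(z)=\sum_{z'}W(z,z')$. Finally, let $\gamma(\rho)=\min\{1,\sqrt d/\rho\}^{(d-2)/2}$. Since $v^{1/4}\le Ce^{v/32}$, we have
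\begin{equation}\label{eq:gamma}
e^{-L^2/32}\le C^d\gamma(L)\qquad\text{for all }L>0.
\end{equation}

\begin{lemma}[Reduction to the half-plane]\label{lem:rev}
The following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $e^{-|z-z'|^2}\le\kappa(z,z')\le e^{-(x-x')^2/2}$. If $0<\rho\le\rho'$, then also $\kappa(z,z')\le e^{-|z-z'|^2/2}(\rho'/\rho)^d$.
\item On every sphere $\Sigma_z$, we have $q\le C^d\sum_{z'\in Z}w(z')\gamma(\rho')e^{-|z-z'|^2/4}$.
\item If $b\in Z$ lies on the axis $\rho=0$, then
\[
\beta_1\le\max_{H\ne0,\ H(b)=0}\frac{\sum_{z,z'}W(z,z')H(z)H(z')}{\sum_zD(z)H(z)^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F=F_{d-1}$ is a normalized modified Bessel function. It satisfies $F''+\frac{d-2}{u}F'=F$ and $F(u)=\prod_i(1+u^2/j_i^2)$, where $j_i$ are the positive zeros of the Bessel function of order $(d-3)/2$ \cite[\S15.41]{Wat44}. Let $\chi=F'/F$, which lies in $[0,1]$ for $u\ge0$. The product shows that $\chi(u)/u$ decreases, so $\chi'\le\chi/u$. The differential equation then gives
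\[
1-\chi\le1-\chi^2=\chi'+(d-2)\chi/u\le d/u.
\]
Thus $G$ is nonincreasing and $u^dG(u)$ is nondecreasing. This proves the last bound in (a).

For the other two, write $\kappa=e^{-(x-x')^2/2}F(\rho\rho')/\sqrt{F(\rho^2)F(\rho'^2)}$. The second derivative of $v\mapsto\log F(e^v)$ is $u\chi+u^2\chi'$ with $u=e^v$. It lies in $[0,2e^v]$, since $\chi'$ is a variance. So both $\log F(e^v)$ and $2e^v-\log F(e^v)$ are convex. Their midpoint inequalities place the ratio of the $F$ terms between $e^{-(\rho-\rho')^2}$ and $1$.

For (b), it suffices to show that
\[
e^{-(\rho-\rho')^2/4}G(\rho\rho')\le C^dG(\rho'^2),\qquad G(\rho'^2)\le C^d\gamma(\rho')^2.
\]
If $\rho\ge\rho'/2$, the first bound follows from the two monotonicity properties. Otherwise its left side is at most $e^{-\rho'^2/16}$. Jensen's inequality gives $G(d)\ge e^{-d}$, and hence $G(u)\ge e^{-d}\min\{1,d/u\}^d\ge C^{-d}e^{-u/16}$, as required. The second bound follows from $G\le1$ and, for $d\ge3$, from polar coordinates:
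\[
G(u)\le C\sqrt d\int_0^\infty e^{-u\alpha^2/5}\alpha^{d-3}\,d\alpha\le C^d(d/u)^{(d-2)/2}.
\]

For (c), the functions that vanish at the atom $b$ form a subspace of codimension one. For such an $h$, put $H(z)=\|h\|_{L^2(\omega_z)}$. Then $\|h\|^2=\sum D(z)H(z)^2$. Cauchy--Schwarz for the measure $K\,d\omega_z\,d\omega_{z'}$ gives $[h,h]\le\sum W(z,z')H(z)H(z')$.
\end{proof}

\subsection{Interlaced trees}

We need two trees whose leaves are paired at bounded distance, and whose heavy branches stay away from the other tree. The layout is a padded variant of the H-tree.

\begin{lemma}[Interlaced trees]\label{lem:trees}
For every $n\ge1$ there are an integer $L\asymp2^{n/2}$, a finite set $Z\subset\Z\times\Z_{\ge0}$ colored red and blue, a red point $a$ and a blue point $b$ on the axis, and $2^n$ routes covering $Z$, with the following properties.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
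\item Each route is a sequence $z_{-T},\dots,z_{T-1}$ from $a$ to $b$ with steps of length at most $2$, where $T\le CL$. A point $z$ has the same index $s(z)$ wherever it occurs.
\item Let $I(z)$ be the number of routes through $z$, and $\delta(z)$ its distance to the other color. Then $I(z)\le2^{\delta(z)}$ and $1+s(z)^2\le C2^{\delta(z)}$. If $\rho<L$, then $\delta(z)\ge L$.
\item For $z,z'\in Z$, either $\min\{\rho,\rho'\}\ge L$ or $|\rho-\rho'|\le3|x-x'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We build lattice trees $\T_j\subset[-p_j,p_j]\times[j+1-r_j,\,r_j]$ with root $(0,r_j)$ and $r_j\ge j+1$. Start with $\T_0=\{(0,1)\}$, $p_0=0$ and $r_0=1$. Given $\T_j$, put $v=p_j+j+2$ and take the two translates $\T_j+(\pm v,0)$. Join their roots to a new root along the lattice paths
\[
(\pm v,r_j)\to(\pm v,r_j+1)\to(0,r_j+1)\to(0,r_j+2)\to(2v,r_j+2)\to(2v,0).
\]
Call the result $\T'$, and say that the new vertices have generation $j+1$. Exchanging the two coordinates gives $\T_{j+1}$, with $p_{j+1}=r_j+2$ and $r_{j+1}=2v$. The recursion gives $r_j\asymp2^{j/2}$ and $p_j\le C2^{j/2}$. All $2^j$ leaves of $\T_j$ are equally far from the root along the tree. A vertex of generation $i$ has at most $2^i$ leaves below it, at most $C2^{i/2}$ steps away.

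The pair $(\T',-\T')$ contains two translates of the pair $(\T_j,-\T_j)$, at distance at least $2(j+2)$ from each other. Each new vertex of $\T'$ has first coordinate $2v$ or second coordinate at least $r_j+1$. On $-\T'$ these coordinates are at most $2v-j-2$ and $r_j-j-1$ respectively. So the new vertices are at distance at least $j+2$ from $-\T'$. By symmetry and induction, a vertex of generation $i$ in either of $\pm\T_n$ is at distance at least $i+1$ from the other tree. The copies of $(\T_0,-\T_0)$ match the leaves of the two trees in pairs at distance $2$.

Color $\T_n$ red and $-\T_n$ blue, and let $L=\max\{p_n,r_n\}$. Exchange the coordinates once more and translate by $(0,2L)$. The trees now lie in $[-r_n,r_n]\times[L,3L]$, with roots $(\pm r_n,2L)$. Extend them to the axis by the trunks
\[
\big(\pm(r_n+i),\,2L-i\big),\qquad1\le i\le2L,
\]
which end at $a$ and $b$. The $i$th vertex of a trunk is at distance at least $n+1+i$ from the other color. A route runs from $a$ to a red leaf, crosses to the matched blue leaf, and continues to $b$. This gives (T1) and (T2).

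For (T3), a point with $\rho<L$ lies on a trunk. If $z'$ is also on a trunk, then $|\rho-\rho'|\le|x-x'|$. If not, then $|x-x'|\ge L$ and $|\rho-\rho'|\le3L$.
\end{proof}

\subsection{Sharpness theorem}

We tilt the weights so that the walk drifts from $a$ to $b$. The tilt costs a factor $C^d$ in depth, which changes $R^{4/(d+2)}$ only by a constant. It produces the factor $d$ in the eigenvalue bound.

\begin{theorem}[Sharpness]\label{thm:sharp}
For every $d\ge2$ and $R\ge1$ there are a compactly supported $\mu$ and points $a,b$ in its support such that $R(a,b)\ge R$,
\[
\beta_1\le\exp\big(-c\,d\,R^{-4/(d+2)}\big),
\qquad\text{and}\qquad
d_t(a,b)\le e^{-d}\quad\text{for all }t\ge CR^{4/(d+2)}.
\]
\end{theorem}

\begin{proof}
We construct measures of revolution, with atoms $a,b$ on the axis, for which
\begin{equation}\label{eq:goal}
R(a,b)\ge C^{-d}(L/\sqrt d)^{(d+2)/2},\qquad
\beta_1\le e^{-cd^2/L^2},\qquad
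\pi_q(a),\pi_q(b)\ge C^{-d}.
\end{equation}
We do this for every $L\in[\sqrt d,d/4]$, and for every $L\ge d$ given by Lemma~\ref{lem:trees}. These values contain some $L\asymp\sqrt d\,R^{2/(d+2)}$ for which the first bound is at least $R$. The theorem then follows, because
\[
d_t(a,b)^2\le\beta_1^{2t}\big(\pi_q(a)^{-1}+\pi_q(b)^{-1}\big).
\]
We will use that $q(z)\ge w(z)$ and $D(z)\ge w(z)^2$ for $z\in Z$ on the axis.

\emph{Step 1. The range $\sqrt d\le L\le d/4$.}
Here one path is enough. Let $n=\lceil L^2/d\rceil$ and $\ell=L/n$, so that $2\le d/(2L)\le\ell\le d/L$. For $|j|\le n$, take
\[
z_j=(j\ell,\,L-|j|\ell),\qquad w(z_j)=e^{3\ell^2j},
\]
and put $a=z_{-n}$ and $b=z_n$. All weights lie in $[e^{-3d},e^{3d}]$. By Lemma~\ref{lem:rev}(a), the row sums of $\kappa$ are at most $3$, and $D(z_j)\ge W(z_j,z_{j+1})\ge e^{\ell^2}w(z_j)^2$ for $j<n$. Part (c) gives $\beta_1\le3e^{-\ell^2}\le e^{-\ell^2/2}$. Also $\nu(\R^d)\le3\sum w^2\le C^d$.

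On the hyperplane $x=0$, which separates $a$ from $b$, part (b) gives
\[
q\le C^d\sum_j\gamma(L-|j|\ell)\,e^{-j^2\ell^2/4}\le C^d\gamma(L).
\]
Here we used $\gamma(L/2)\le2^d\gamma(L)$ when $|j|\ell\le L/2$, and \eqref{eq:gamma} otherwise. Since $L^2/d\le d$, this proves \eqref{eq:goal}.

\emph{Step 2. Weights for $L\ge d$.}
Take $Z$ from Lemma~\ref{lem:trees} and let $\theta=d/L\le1$. Define
\[
\varphi_0(s)=e^{\theta s}\min\{1+s^2,\ \theta^{-1}\}.
\]
Let $\varphi(s)=\theta^{-2}e^{\theta s}$ at the two ends $s=-T$ and $s=T-1$, and let $\varphi=\varphi_0$ elsewhere. Put $w(z)^2=I(z)\varphi(s(z))$. Note that $\varphi\ge\varphi_0$ and $e^{\theta T}\le C^d$.

If $L\le\rho\le\rho'$, then $(\rho'/\rho)^d\le e^{\rho'-\rho}$. So (T3) and Lemma~\ref{lem:rev}(a) give $\kappa(z,z')\le Ce^{-c|z-z'|^2}$ on $Z$. The row sums of $\kappa$ are therefore bounded, and
\begin{equation}\label{eq:rows}
\sum_{z,z'}W(z,z')H(z)H(z')\le C\sum_zw(z)^2H(z)^2.
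\end{equation}
Taking $H=1$ gives $\nu(\R^d)\le C2^n\sum_s\varphi(s)\le C^dw(a)^2$. Since $w(b)\ge w(a)$, this is the third bound in \eqref{eq:goal}.

\emph{Step 3. Spectral gap.}
We prove a weighted Hardy inequality, of the type in \cite{Muc72}, along each route. The definitions give
\[
\sum_{u\ge s}\frac{e^{\theta u/2}}{\varphi_0(u)}
\le\sum_{u\ge s}e^{-\theta u/2}\Big(\theta+\frac1{1+u^2}\Big)\le Ce^{-\theta s/2},
\qquad
\sum_{s\le u}\varphi(s)e^{-\theta s/2}\le C\theta^{-2}e^{\theta u/2}.
\]
Let $H(b)=0$ and $\Delta_u=H(z_{u+1})-H(z_u)$. Cauchy--Schwarz and the first estimate give
\[
H(z_s)^2\le Ce^{-\theta s/2}\sum_{u\ge s}\varphi_0(u)e^{-\theta u/2}\Delta_u^2.
\]
The second estimate then gives $\sum_s\varphi(s)H(z_s)^2\le C\theta^{-2}\sum_u\varphi_0(u)\Delta_u^2$.

Now sum over the routes. A step $(z,z')$ is used by at most $\min\{I(z),I(z')\}$ of them, and Lemma~\ref{lem:rev}(a) gives $W(z,z')\ge c\min\{I(z),I(z')\}\varphi_0(s(z))$. Hence
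\[
\sum_zw(z)^2H(z)^2\le C\theta^{-2}\mathcal E,
\qquad
\mathcal E=\frac12\sum_{z,z'}W(z,z')\big(H(z)-H(z')\big)^2.
\]
In Lemma~\ref{lem:rev}(c) the denominator is the numerator plus $\mathcal E$. By \eqref{eq:rows}, the numerator is at most $C\theta^{-2}\mathcal E$. Thus $\beta_1\le(1+c\theta^2)^{-1}$, which gives the second bound in \eqref{eq:goal}.

\emph{Step 4. Depth.}
Every connected set containing $a$ and $b$ meets some $\Sigma_z$ with $z$ equidistant from the two colors. For such a $z$ and any $z'\in Z$, the triangle inequality gives $\delta(z')\le2|z-z'|$. By (T2),
\[
w(z')\le C^d2^{\delta(z')}\le C^d4^{|z-z'|}.
\]
This includes $a$ and $b$, where $\theta^{-2}\le L^2$ and $\delta\ge L$. If $\rho'\ge L$, then $\gamma(\rho')\le\gamma(L)$. If $\rho'<L$, then $|z-z'|\ge L/2$, so $e^{-|z-z'|^2/8}\le C^d\gamma(L)$ by \eqref{eq:gamma}. Lemma~\ref{lem:rev}(b) now gives, on $\Sigma_z$,
\[
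q\le C^d\gamma(L)\sum_{z'\in\Z^2}4^{|z-z'|}e^{-|z-z'|^2/8}\le C^d\gamma(L).
\]
So $m_q(a,b)\le C^d(\sqrt d/L)^{(d-2)/2}$. Both $q(a)$ and $q(b)$ are at least $w(a)\ge C^{-d}L^2/d$. This proves the first bound in \eqref{eq:goal}.
\end{proof}

Corollary~\ref{cor:sep} and Theorems~\ref{thm:spectrum} and~\ref{thm:sharp} together prove \eqref{eq:answer}, where the separation time is the first $t$ with $d_t<1$.

\section{Invisible clusters}\label{sec:invisible}

Theorem~\ref{thm:spectrum} assumes a depth exponential in $d$. This is necessary, because a cluster of $q$ need not contain any data. Modes away from the data are known from Gaussian mixtures on a simplex \cite{EFR13}. We create a very deep one at the center of a sphere, and then drain the sphere into one distant atom.

\begin{theorem}[Visibility threshold]\label{thm:invisible}
Let $d\ge2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
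\item If $R_1\ge Cd^{5/2}(2/\sqrt3)^d$, then $\beta_1\ge e^{-2d}/32$.
\item For every $\eta>0$ there is a compactly supported $\mu$ with $R_1\ge cd^{-1/2}(2/\sqrt3)^d$ and $\sum_{k\ge1}\beta_k\le\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we may assume $R_1>4A_d$. Then there are distinct clusters $U_0,U_1$ at a common level $\lambda$, whose peaks satisfy $q(a_i)\ge4A_d\lambda$. Let $g_i$ be the indicator of $U_i\cap B(a_i,2\sqrt d)$ divided by $q(a_i)$. By \eqref{eq:ball}, $\|g_i\|^2\le e^{2d}$. Corollary~\ref{cor:peak} and Lemma~\ref{lem:one} give
\[
\int K(a_i,y)g_i\,d\mu\ge\tfrac12,\qquad
\int K(a_i,y)g_{1-i}\,d\mu\le\tfrac14.
\]
Let $g=\alpha_0g_0+\alpha_1g_1$, and choose $i$ with $|\alpha_i|$ largest. Applying \eqref{eq:point} at $a_i$ gives $[g,g]\ge\alpha_i^2/16\ge e^{-2d}\|g\|^2/32$.

For (b), a single atom handles $d\le3$ if $c$ is small. Let $d\ge4$, and let $\omega$ be uniform on the sphere of radius $r$ about $0$, where $r^2=2(d-3)/3$. The function $e^{r^2v}(1-v^2)^{(d-3)/2}$ is largest at $v=1/2$. So the Parzen estimate $q_\omega$ satisfies, for $|z|=r$,
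\[
\frac{q_\omega(0)}{q_\omega(z)}=\frac{e^{r^2/2}}{F_d(r^2)}\ge cd^{-1/2}(4/3)^{d/2}.
\]
By continuity the lower bound persists, with a smaller $c$, on a sphere $|z|=r_1<r$.

Fix $r_2\in(r_1,r)$. The unit sphere is compact and connected, so there are unit vectors $\theta_1,\dots,\theta_n$ with $\theta_i\cdot\theta_{i+1}\ge1/2$ and with $\max_i\theta_i\cdot z>r_2$ whenever $|z|=r$. For large $T$, put $y_i=3^iT\theta_i$ and
\[
\mu=\omega+\sum_{i=1}^ne^{|y_i|^2/2-r_2|y_i|}\,\delta_{y_i}.
\]
The $i$th atom contributes $\exp\big(|y_i|(\theta_i\cdot z-r_2)-|z|^2/2\big)$ to $q(z)$. As $T\to\infty$, these contributions tend to $0$ uniformly on $|z|\le r_1$, while $q(y_1)\to\infty$. This gives the required bound on $R(0,y_1)$.

On the other hand, $q\to\infty$ uniformly on $|z|=r$, so $\int d\omega/q\to0$. For $i<n$, the contribution of $y_{i+1}$ to $q(y_i)$ is at least $\exp(|y_i|^2/2-2r_2|y_i|)$ times the mass of $y_i$. Thus $\mu(\{y_i\})/q(y_i)\to0$. The last atom contributes at most $1$ to $\int d\mu/q$. By \eqref{eq:trace}, $\sum_{k\ge1}\beta_k\to0$.
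\end{proof}

The proof of (a) applies to any valid one-step constant. So the rate $(4/3)^{d/2}$ in Lemma~\ref{lem:one} is optimal as well.

\begin{remark}[Point clouds and smooth densities]
Suppose $\mu_j\to\mu$ weakly, with supports in a fixed ball. Then $q$, and hence $m_q$, converges uniformly. For fixed $t$, the quantities $d_t(a,b)^2$ and $\operatorname{tr}P^t$ converge too, being iterated integrals of uniformly convergent continuous functions. Convergence of all the traces gives convergence of the eigenvalues, and $d_t$ is nonincreasing in $t$. After adjusting constants, the examples in Theorems~\ref{thm:sharp} and~\ref{thm:invisible} can therefore be taken to be equally weighted point clouds, or smooth densities.
\end{remark}

\section{Discussion}

The cluster tree alone does certify metastability, and its strength as a certificate has two thresholds. Below depth about $(2/\sqrt3)^d$, a split is compatible with an operator arbitrarily close to rank one. Above that depth it forces a positive eigenvalue, but it forces $\beta_1\ge1/2$ only from depth $d^{d/4}e^{O(d)}$ on. Any guarantee stronger than \eqref{eq:answer} must use information that the tree does not contain. Our results concern separation between clusters only. Mixing inside a cluster needs other hypotheses, since a long flat cluster mixes slowly and has no valley.

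Several questions remain. One is whether $d$ can be replaced by an intrinsic dimension when the data lie on a manifold. Another is how the exponent changes for the other normalizations of \cite{CL06}, and for compactly supported kernels, where our two Gaussian identities are not available. A third is the exact polynomial factor in Theorem~\ref{thm:invisible}.

\end{document}
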